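\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\kb}{\kappa_n^{\mathrm{br}}}
\newcommand{\ki}{\kappa_n^{\mathrm{ind}}}

\begin{document}
\title{How Much Feedback Does Adaptive Divide and Conquer Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much the central machine must say to the local machines for adaptive estimation in the distributed white noise model. The number of machines is polynomial in $n$, and large enough that one-round adaptation fails. To attain the minimax rate with $O(n^{1/(1+2s)}\log n)$ bits per machine, as the two-round method of Kal et al.\ does, a broadcast must have $(\Delta+o(1))\log n/\log\log n$ possible values, for an explicit $\Delta$, and this many suffice. A bounded number of broadcast bits forces a polynomial loss, whose exponent we find. In contrast, one bit addressed separately to each machine gives the rate $(\log n/(n\log\log n))^{2s/(1+2s)}$ in squared error with $n^{1/(1+2s)}$ bits per machine. This rate is optimal, and we find its exact constant. The lower bounds allow any number of rounds and shared randomness. The matching procedures use two rounds, and need no shared randomness if $m\le n^{1/(1+2s_{\max})}$, where $m$ is the number of machines.
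\end{abstract}

\section{Introduction}
When a large dataset is spread over many machines, the cost of moving information can matter as much as the accuracy of the final estimator. In nonparametric problems both depend on the smoothness $s$ of the signal. The minimax squared error is of order $n^{-2s/(1+2s)}$, and reaching it takes about $n^{1/(1+2s)}$ bits from each machine \citep{ZL,SZ20,CW}. Since $s$ is unknown, an adaptive procedure has to choose both its estimator and the length of its messages from the data.

A local machine may have too little data to make the second choice. With $m=n^p$ machines and one round of communication, \citet{SZ22} showed that the rate and the number of bits can be optimal together for smoothness below $1/(4p)-1/2$. Above this value one of the two is worse by some power of $n$. \citet{CW} showed that one-round adaptation at the minimax rate costs an additional number of bits of order $m^3$ in total. Recently, \citet{Kal} avoided this cost by letting the central machine reply. It pools the local energies of the resolution levels, selects a truncation level and broadcasts it. If $s\in(s_{\min},s_{\max})$ and $m\le n^{1/(1+2s_{\max})}$, their estimator and their aggregated posterior attain the minimax rate with $O(n^{1/(1+2s)}\log n)$ bits per machine.

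The reply in that procedure has of order $\log n$ possible values, whereas the one-round results concern a reply with a single possible value. This leaves open what happens in between. Can the reply be shortened, perhaps to one bit, and at what price? We answer this question by counting the number $K$ of different replies that a machine can receive. Throughout, $m=n^{p+o(1)}$ and $s_{\max}>1/(4p)-1/2$. Our contributions are as follows.
\begin{itemize}
\item \textbf{A sharp bound for broadcast feedback.} We find, to first order, the smallest $K$ compatible with a given loss of efficiency and a given excess of bits, provided that their product diverges and feedback is still relevant at that efficiency (condition \eqref{standing}). In particular, the reply of \citet{Kal} can be shortened by $\log_2\log\log n+O(1)$ bits and no more. For fixed $K$ the loss is a power of $n$, and we identify the power.
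\item \textbf{An exact criterion for individual feedback.} Suppose that different machines may receive different replies, and that both losses are subpolynomial with a diverging product. Then a single integral inequality characterizes the attainable efficiencies as functions of $s$, constants included. With one bit per machine and no excess of bits, the effective sample size is an explicit multiple of $n\log\log n/\log n$.
\item \textbf{Two rounds are enough.} The lower bounds hold for any number of rounds, with shared randomness, and they also apply to aggregated posteriors. Two-round estimators match them. These use shared randomness only when $m>n^{1/(1+2s_{\max})}$.
\end{itemize}

Several ingredients come from earlier work. The inability of one machine to see a weak signal drives the lower bounds of \citet{SZ22} and \citet{CW}. Bounding Fisher information by message length and then applying the van Trees inequality is due to \citet{BHO}. We need a version with a sharp constant for long messages. The new step in our lower bounds is to integrate over the smoothness, measuring the set of values of $s$ that one reply can serve. Our procedures use the pooled energies of \citet{Kal}, local thresholding as in \citet{CW}, a division of the coefficients among machines as in \citet{ZL}, and shared random projections as in distributed testing \citep{SVZ}. Their new part is the design of the replies. \citet{SC} also study the value of a short reply, for a different cost, namely the number of samples needed for simultaneous confidence intervals when uploads are unlimited.

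Section~\ref{sec:model} describes the model and Section~\ref{sec:bench} the benchmark. Section~\ref{sec:main} presents the procedures and the main theorems. Section~\ref{sec:fixed} works out the case of a fixed number of feedback bits, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Distributed signal-in-white noise model with feedback}\label{sec:model}
After expansion in a wavelet basis, machine $k=1,\dots,m$ observes $Y^{(k)}=(y_i^{(k)})_{i\ge0}$, where
\[
y_i^{(k)}=\theta_i+\sigma Z_i^{(k)}\in\mathbb R^{2^i},\qquad \sigma^2=m/n,
\]
and the $Z_i^{(k)}$ are independent standard Gaussian vectors. We assume $m\le n$ and $\log m/\log n\to p\in(0,1]$. It is convenient to index smoothness by $x=1/(1+2s)$. The Besov ball $B^s_{2,\infty}(L)$ is then
\[
\Theta_x=\{\theta:\ \|\theta_i\|^2\le L2^{-2is}\text{ for all }i\ge0\}.
\]
Fix $L>0$ and $0<s_{\min}<s_{\max}<\infty$, and put $x_-=1/(1+2s_{\max})$ and $x_+=1/(1+2s_{\min})$.

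A protocol has a seed $U$, independent of the data, which contains all its randomness. In the lower bounds everyone knows $U$. There are finitely many rounds. In each round every machine sends a binary string determined by $U$, its data and the replies it has received. The string belongs to a prefix-free code determined by $U$ and the earlier traffic on that machine's link. This code may consist of the empty string alone. Based on $U$ and the strings received, the central machine then either outputs $\hat\theta$ or sends a reply to each machine.

Let $F_k$ be the entire sequence of replies received by machine $k$. The protocol uses \emph{$K$ feedback symbols} if, given $U$, each $F_k$ has at most $K$ possible values. The feedback is \emph{broadcast} if $F_1=\dots=F_m$, and \emph{individual} if this is not required. Thus $K=1$ is the one-round model, and $K=2$ is one bit of feedback. Labelling the values of $F_k$ by $1,\dots,K$, we can write the total number of bits sent by machine $k$ as
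\begin{equation}\label{menu}
\hat B_k=b_k(U,Y^{(k)},F_k).
\end{equation}
We consider two costs, indexed by $\iota\in\{0,1\}$:
\[
\hat B=\max_k\hat B_k\quad(\iota=0),\qquad\qquad \hat B=\frac1m\sum_k\hat B_k\quad(\iota=1).
\]
In the procedure of \citet{Kal} all machines send the same number of coefficients, so the distinction does not arise there.

\section{Non-adaptive benchmark}\label{sec:bench}
Without communication constraints, the minimax risk over $\Theta_x$ at sample size $t$ is asymptotically equal to
\[
R_x(t)=\sum_{i\ge0}\frac1{L^{-1}2^{2is}+t2^{-i}}\asymp t^{x-1}=t^{-2s/(1+2s)}.
\]
It is attained by James--Stein shrinkage at each level, as in \citet{DJ}. The terms decay geometrically away from $2^i=t^x$. There is $c_0>0$ such that, for $t\ge1$, $x\in[x_-,x_+]$ and $0<\epsilon<1$,
\begin{equation}\label{Rreg}
(1+c_0\epsilon)R_x(t)\le R_x((1-\epsilon)t)\le R_x(t)/(1-\epsilon).
\end{equation}
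The second inequality holds term by term, and the first follows from the term with $2^i\asymp t^x$.

We measure a protocol by an \emph{efficiency} $\eta_n(x)\in(0,1]$ and an \emph{overhead} $A_n\ge1$. A sequence of protocols \emph{attains} this pair if, for every $x\in(x_-,x_+)$,
\begin{gather}
\limsup_n\sup_{\theta\in\Theta_x}\frac{E_\theta\|\hat\theta-\theta\|^2}{R_x(\eta_n(x)n)}\le1,\label{risk}\\
\inf_{\theta\in\Theta_x}P_\theta(\hat B\le A_nn^x)\to1.\label{bits}
\end{gather}
So $\eta_n(x)n$ is an effective sample size. In place of \eqref{risk}, our lower bounds use only the weaker condition
\begin{equation}\label{weak}
\limsup_n\sup_{\theta\in\Theta_x}E_\theta\min\Big\{\frac{\|\hat\theta-\theta\|^2}{R_x(\eta_n(x)n)},M\Big\}\le1\quad\text{for every }M>0.
\end{equation}

We take $\eta_n(x)=\eta_n\varphi(x)$, where $\eta_n\le1$ and $\varphi$ is a fixed positive continuous function on $[x_-,x_+]$, extended by $\varphi(x_+)$ to the right. Write $A_n=n^{a_n}$ and $\eta_n=n^{-\gamma_n}$. Our standing assumption is
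\begin{equation}\label{standing}
\begin{gathered}
a_n\to a<\infty,\qquad \gamma_n\to\gamma<p,\qquad \omega:=\log(A_n/\eta_n)\to\infty,\\
x_*:=\min\Big\{x_+,\frac{2(p-\gamma)}{1-\gamma}\Big\}>x_-.
\end{gathered}
\end{equation}
The interval $(x_-,x_*)$ is the range in which a single machine cannot detect the signals that have to be estimated. Finally, put
\[
w_\iota(x)=a_n+(\iota+x)\gamma_n.
\]
This is roughly the length of the range of $x$ over which one message length is both long enough to be useful and short enough to be affordable.

\section{Adaptive distributed methods}\label{sec:main}
\subsection{A two-round procedure}\label{sec:proc}
Our two procedures differ only in their replies, so we first describe what they share. Put $t=\eta_nn$ and $\lambda=1/(\omega t)$, and let
\[
j_-=\lfloor\log_2(t^{x_-}\log^6n)\rfloor,\qquad j_+=\lfloor\log_2t^{x_+}\rfloor,\qquad j_*=j_+\wedge\lfloor\log_2(\eta_n^2m^2\log^6n)\rfloor.
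\]
Then $j_*/\log_2t\to x_*$. Using private standard Gaussian noise $\xi$, each machine splits its data into
\[
y'=y+\sigma(\omega-1)^{1/2}\xi,\qquad y''=y-\sigma(\omega-1)^{-1/2}\xi.
\]
These are independent, with mean $\theta$ and noise variances $\omega\sigma^2$ and $\omega\sigma^2/(\omega-1)$. Machine $k$ computes $S_i^{(k)}=\|y_i'^{(k)}\|^2-2^i\omega\sigma^2$, and \emph{flags} a level $i\in(j_*,j_+]$ if $S_i^{(k)}>\lambda2^i$.

\emph{Round 1.} The central machine estimates $\|\theta_i\|^2$ for $i\in(j_-,j_*]$. If $m\le n^{x_-}$, it collects the $S_i^{(k)}$ and takes their average $S_i$. Otherwise, let $\Gamma_i$ be a shared $r\times2^i$ matrix of independent $N(0,1/r)$ entries, with $r=\lceil\log^6n\rceil$. The machines send $\Gamma_iy_i'^{(k)}$, and
\[
S_i=\Big\|\frac1m\sum_k\Gamma_iy_i'^{(k)}\Big\|^2-2^i\omega/n.
\]
Each transmitted number is clipped to $[-n^3,n^3]$ and rounded to precision $n^{-3}$, so this round takes $O(\log^8n)$ bits per machine. Let $\hat\ell$ be the largest $i\in(j_-,j_*]$ with $S_i>\lambda2^i$, or $j_-$ if there is none. Put $\hat x=\hat\ell/\log_2t$.

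\emph{Round 2.} The replies, specified below, make $\hat m$ machines send each coefficient of $y''$ up to level $\hat\ell$. Every machine also sends the list of its flagged levels and the coefficients of $y''$ at those levels. Coefficients are rounded independently and without bias to an adjacent multiple of $\sigma/\omega$. The integer $z$ is sent in a prefix-free code of length $O(1+\log(1+|z|))$.

\emph{Aggregation.} The central machine retains the levels $i\le\hat\ell$ and the levels flagged by every machine. At a retained level it averages the $m_i$ copies, where $m_i=\hat m$ in the first case and $m_i=m$ in the second. If $2^i\ge4$, it shrinks the average by the map
\[
y\mapsto\big(1-2^i\tau_i^2/\|y\|^2\big)_+\,y,\qquad \tau_i^2=\frac{\omega\sigma^2}{(\omega-1)m_i}.
\]
The other levels are set to zero. The estimator $\hat\theta$ is the projection of the result on $\Theta_{x_+}$.

\subsection{Broadcast feedback}\label{sec:br}
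Here $\varphi\equiv1$. Let $\chi(\gamma)=\gamma/\log\frac1{1-\gamma}\le1$, with $\chi(0)=1$, and define
\[
\nu_n(dx)=\chi(\gamma_n)\frac{dx}{w_1(x)},\qquad
\kb=\nu_n([x_-,x_*])=\chi(\gamma_n)\int_{x_-}^{x_*}\frac{dx}{a_n+(1+x)\gamma_n}.
\]
Take $\hat m=\lceil\eta_nm\rceil$. List the coefficients in order of level, each repeated $\hat m$ times in succession, and deal this list cyclically to the machines. For a small $\delta>0$, define $x_-=z_0<z_1<\dots<z_K$ by $\nu_n([z_{q-1},z_q])=1-\delta$. The central machine broadcasts the least $q$ with $z_q\ge\hat x$. Each machine then sends the coefficients dealt to it at the levels with $2^i\le t^{z_q}$.

\begin{theorem}\label{thm:br}
Assume \eqref{standing} and $\varphi\equiv1$, and consider either cost. If protocols with $K_n$ broadcast symbols satisfy \eqref{bits} and \eqref{weak} for every $x\in(x_-,x_+)$, then
\[
\liminf_n K_n/\kb\ge1.
\]
Conversely, if $\liminf_nK_n/\kb>1$, then the procedure above, with $\delta$ small enough, attains efficiency $\eta_n$ and overhead $A_n$.
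\end{theorem}

\subsection{Individual feedback}\label{sec:ind}
With individual replies, different machines can be kept in reserve for different smoothness levels. For a small $\delta>0$, define points $z_1<\dots<z_{m(K-1)}$ by
\[
(1-\delta)\,m\int_{x_-}^{z_q}\frac{\eta_n(x)}{w_\iota(x)}\,dx=q.
\]
Deal them cyclically, so that every machine owns $K-1$ points. Put $\hat m=\lceil(1-3\delta)\eta_n(\hat x)m\rceil\le m$. The central machine selects the first $\hat m$ points at or above $\hat x$, which have distinct owners. The owner of a selected point $z$ is told which of its points was selected, and sends all coefficients with $2^i\le t^z$. The other machines receive the remaining symbol and send only their flagged levels. The relevant quantity is now
\[
\ki=\int_{x_-}^{x_*}\frac{\eta_n(x)}{a_n+(\iota+x)\gamma_n}\,dx.
\]

\begin{theorem}\label{thm:ind}
Assume \eqref{standing} with $a=\gamma=0$, and let $\iota\in\{0,1\}$. Efficiency $\eta_n(\cdot)$ and overhead $A_n$ are attainable with $K_n$ individual feedback symbols if and only if
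\begin{equation}\label{kraft}
\liminf_n\,(K_n-1)/\ki\ge1.
\end{equation}
Necessity holds with \eqref{weak} in place of \eqref{risk}. Sufficiency is achieved by the procedure above with $\delta=\delta_n\to0$ slowly.
\end{theorem}

Condition \eqref{kraft} is a budget for efficiency: once it is tight, a gain on one range of smoothness must be paid for on another. For the average cost and $\varphi\equiv1$ we have $\ki\sim\eta_n\kb$. Apart from one reserved symbol, individual replies therefore save exactly the factor $\eta_n$.

\subsection{Frequentist and Bayesian adaptation at the minimax rate}
We now return to the guarantees of \citet{Kal}. Call a protocol \emph{rate adaptive} if its maximal risk over $\Theta_x$ is $O(n^{x-1})$ for every $x\in(x_-,x_+)$. We use the same term if the central machine outputs a distribution $\widetilde\Pi$ such that
\[
\sup_{\theta\in\Theta_x}E_\theta\widetilde\Pi\big(\theta':\|\theta'-\theta\|^2\ge M_nn^{x-1}\big)\to0
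\]
for every such $x$ and every $M_n\to\infty$. Put
\[
\Delta=\min\Big\{2p,\frac1{1+2s_{\min}}\Big\}-\frac1{1+2s_{\max}}.
\]

\begin{corollary}\label{cor:kal}
Let $\Delta>0$. Consider rate adaptive protocols whose average cost is at most $C_xn^x\log n$ with probability tending to one, uniformly over $\Theta_x$, for every $x\in(x_-,x_+)$.
\begin{enumerate}
\item[(a)] With broadcast feedback, $K_n\ge(\Delta-o(1))\log n/\log\log n$. For every $\epsilon>0$, the number $\lceil(\Delta+\epsilon)\log n/\log\log n\rceil$ is sufficient, even for the maximal cost and the exact minimax constant.
\item[(b)] With individual feedback, $\liminf_nK_n\log\log n/\log n>0$.
\item[(c)] If the budget is $C_xn^x$, then $\liminf_nK_n/\log n>0$ for both kinds of feedback.
\end{enumerate}
\end{corollary}

The shortest reply that gives the guarantees of \citet{Kal} thus has $\log_2\log n-\log_2\log\log n+O(1)$ bits, against $\log_2\log n+O(1)$ in their procedure.

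\section{A fixed number of feedback bits}\label{sec:fixed}
For fixed $K$ the two kinds of feedback behave very differently.

\begin{corollary}\label{cor:fixed}
Let $\Delta>0$ and let $K$ be fixed.
\begin{enumerate}
\item[(a)] With broadcast feedback and efficiency $1$, overhead $n^a$ is attainable if $a>\Delta/K$, and is not attainable if $0<a<\Delta/K$.
\item[(b)] Let $0<\gamma<p$ be such that $x_*>x_-$. With broadcast feedback and overhead $1$, efficiency $n^{-\gamma}$ is attainable if
\[
(1-\gamma)^K(1+x_*)<1+x_-,
\]
and is not attainable if the reverse strict inequality holds.
\item[(c)] With individual feedback and overhead $1$, efficiency $c\log\log n/\log n$, where $c>0$, is attainable if and only if
\[
c\,\log\Big(1+\frac{\Delta}{\iota+x_-}\Big)\le K-1.
\]
\end{enumerate}
\end{corollary}

For $K=1$, part (a) recovers the exponent of the cost found by \citet{CW}, whose result is sharp up to constants. Part (b) with $K=1$ identifies the polynomial loss whose existence was shown by \citet{SZ22}.

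As an illustration, take $m=\lfloor n^{1/4}\rfloor$ and $s\in(1/2,3/2)$, close to the second comparison in the simulations of \citet{Kal}. No shared randomness is needed. Suppose that no machine may send more than $n^{1/(1+2s)}$ bits. The largest effective sample size that can be guaranteed for all $s$ is then as follows.
\begin{center}
\begin{tabular}{l|l}
\textbf{Feedback}&\textbf{Effective sample size}\\\hline
None&$n^{11/12+o(1)}$\\
One broadcast bit&$n^{(3+\sqrt{69})/12+o(1)}\approx n^{0.942}$\\
One individual bit&$(1/\log2+o(1))\,n\log\log n/\log n$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}
When one-round adaptation fails, the reply used by \citet{Kal} is nearly as short as its guarantees permit, and further rounds do not shorten it. A much shorter broadcast costs a power of $n$, while a single bit addressed to each machine costs slightly less than a logarithm.

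Our theorems do not give the exact constant when $A_n/\eta_n$ stays bounded, the boundary case of Theorem~\ref{thm:br}, or the trade-off for individual feedback with polynomial losses. It would also be interesting to know whether the same gap appears in distributed Gaussian process regression.

\begin{thebibliography}{99}
\bibitem[Barnes et~al.(2020)]{BHO} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem[Cai and Wei(2022)]{CW} T.~T. Cai and H.~Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. \emph{Ann. Statist.} 50:698--725, 2022.
\bibitem[Donoho and Johnstone(1995)]{DJ} D.~L. Donoho and I.~M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. \emph{J. Amer. Statist. Assoc.} 90:1200--1224, 1995.
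\bibitem[Kal et~al.(2025)]{Kal} N.~Kal, B.~Szab\'o, R.~Guhaniyogi, N.~Pillai and D.~Pati. Adaptive divide and conquer with two rounds of communication. arXiv:2508.17073, 2025.
\bibitem[Laurent and Massart(2000)]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28:1302--1338, 2000.
\bibitem[Shah and Cameron(2026)]{SC} S.~Shah and P.~Cameron. The price of local stopping in distributed mean estimation. arXiv:2612.08471, 2026.
\bibitem[Szab\'o and van Zanten(2020)]{SZ20} B.~Szab\'o and H.~van Zanten. Adaptive distributed methods under communication constraints. \emph{Ann. Statist.} 48:2347--2380, 2020.
\bibitem[Szab\'o and van Zanten(2022)]{SZ22} B.~Szab\'o and H.~van Zanten. Distributed function estimation: adaptation using minimal communication. \emph{Math. Stat. Learn.} 5:159--199, 2022.
\bibitem[Szab\'o et~al.(2023)]{SVZ} B.~Szab\'o, L.~Vuursteen and H.~van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.} 51, 2023.
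\bibitem[Tsybakov(2009)]{Ts} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Zhu and Lafferty(2018)]{ZL} Y.~Zhu and J.~Lafferty. Distributed nonparametric regression under communication constraints. \emph{Proc. ICML}, 2018.
\end{thebibliography}

\appendix
\section*{\LARGE Appendix}
\section{Notations}
Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line and never depend on $n$, $\theta$ or the seed. Inequalities are asserted for all large $n$.
\begin{center}
\begin{tabular}{l|l}
\textbf{Symbol}&\textbf{Definition}\\\hline
$t,\ t_x$&$\eta_nn$ and $\eta_n(x)n$\\
$\omega$&$\log(A_n/\eta_n)=(a_n+\gamma_n)\log n$, so $\omega\to\infty$ and $\omega=O(\log n)$\\
$w_\iota(x)$&$a_n+(\iota+x)\gamma_n$, which lies between $x\omega/\log n$ and $2\omega/\log n$ on $[x_-,x_+]$\\
$H_d$&the load at dimension $d$, namely $m^{-1}\sum_k\min\{4\hat B_k/d,1\}$\\
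$P_0,\ P_\pi$&the joint laws when $\theta=0$ and when $\theta\sim\pi$
\end{tabular}
\end{center}
For $y>0$ put $y^\flat=(1-\gamma_n)y-\gamma_n-a_n$. Direct calculation gives
\begin{equation}\label{flat}
\eta_nt^y=A_nn^{y^\flat},\qquad w_1(y^\flat)=(1-\gamma_n)w_1(y),\qquad \nu_n([y^\flat,y])=1.
\end{equation}

\section{Proofs}
\subsection{Risk and cost of the two-round procedure}\label{sec:common}
Fix $x\in(x_-,x_+)$ and $\theta\in\Theta_x$. All bounds below are uniform in $\theta$. We assume here that the replies are well defined, which is checked in the next two subsections. In both procedures $\hat m=(1+o(1))\eta_n(\hat x)m$.

Let $\mathcal E$ be the event of Lemma~\ref{lem:pilot}. On $\mathcal E$, a statistic above its threshold implies $\|\theta_i\|^2>\lambda2^i/3$, and hence $2^i\le C\omega t^x$. A statistic not above its threshold implies $\|\theta_i\|^2\le3\lambda2^i$. Since also $2^{j_-}\le t^x$, on $\mathcal E$ we have
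\begin{equation}\label{level}
2^i\le C\omega t^x\text{ at every retained or flagged level},\qquad \hat x\le x+C\frac{\log\omega}{\log n}.
\end{equation}

\emph{Risk.} The final projection does not increase the loss and makes it bounded, so $\mathcal E^c$ contributes $O(n^{-3})$. Condition on the $y'$ and the $\Gamma_i$, and suppose that $\mathcal E$ holds. The discarded levels contribute at most
\[
\sum_i\min\{3\lambda2^i,L2^{-2is}\}+\sum_{i>j_+}L2^{-2is}\le C(\omega t)^{x-1}+Ct^{-2sx_+}=o(t^{x-1}).
\]
At a retained level, the average before rounding has law $N(\theta_i,\tau_i^2I)$, with $\tau_i^2\le C/t$. The James--Stein oracle inequality \citep[Lemma 3.10]{Ts} bounds the risk of its shrunken version by
\[
\frac{2^i\tau_i^2\|\theta_i\|^2}{2^i\tau_i^2+\|\theta_i\|^2}+4\tau_i^2\le\frac1{L^{-1}2^{2is}+\tau_i^{-2}2^{-i}}+4\tau_i^2.
\]
For $2^i<4$ the same bound is trivial. The terms $4\tau_i^2$ sum to $O(\log n/t)$. Levels flagged by every machine have $\tau_i^{-2}\ge(1-o(1))t_x$. If $2^{\hat\ell}\le t^x/\omega$, the levels up to $\hat\ell$ contribute $O(t^{x-1}/\omega)$. Otherwise $\hat x=x+o(1)$, and these levels also have $\tau_i^{-2}\ge(1-o(1))t_x$. By \eqref{Rreg}, the total is at most $(1+o(1))R_x(t_x)$.

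Rounding changes each averaged coefficient by an error with second moment at most $\sigma^2/(\omega^2m_i)\le C/(\omega^2t)$. At most $C\omega t^x$ coefficients are retained, and the shrinkage map is $2$-Lipschitz. So rounding changes the estimator by $O(t^{x-1}/\omega)$ in mean square. This proves \eqref{risk}.

\emph{Cost.} A coefficient with standardized noise $Z''_{ij}$ takes at most
\[
C\{\log\omega+\log(1+\theta_{ij}^2/\sigma^2)+|Z''_{ij}|\}
\]
bits. By concavity,
\[
\sum_{i,j}\log(1+\theta_{ij}^2/\sigma^2)\le\sum_i2^i\log(1+L2^{-i/x}/\sigma^2)\le C(n/m)^x=o(n^x).
\]
Let $Q_k$ be the number of coefficients sent by machine $k$. Their choice is independent of $y''$. By Chernoff's bound, their $|Z''_{ij}|$ sum to at most $C(Q_k+\log n)$ for all $k$, with probability $1-O(n^{-3})$. On that event,
\begin{equation}\label{cost}
\hat B_k\le CQ_k\log\omega+o(n^x)\qquad\text{for all }k.
\end{equation}
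By \eqref{level}, the flagged levels contribute at most $C\omega t^x\le C\omega e^{-x\omega}A_nn^x$ to $Q_k$. They therefore cost $o(A_nn^x)$ bits. To prove \eqref{bits}, it remains to count the coefficients requested by the replies.

\subsection{Proof of Theorem \ref{thm:br}}
\emph{Sufficiency.} Choose $\delta\le1/3$ with $K_n\ge(1+3\delta)\kb$. Then $\nu_n([x_-,z_{K_n}])\ge(1+\delta)\kb$. The density of $\nu_n$ is nonincreasing, so $z_{K_n}\ge x_*+\delta(x_*-x_-)$. As $x_-<\hat x\le x_*+o(1)$, the reply $q$ is well defined and $z_{q-1}<\hat x$.

By \eqref{flat}, $\nu_n([z_q^\flat,z_{q-1}])=\delta$, and the density on this interval is at most $\log n/((1-\gamma_n)\omega)$. Together with \eqref{level}, this gives $z_q^\flat\le x-c\omega/\log n$ on $\mathcal E$. The number of coefficients requested from any machine is thus at most
\[
2t^{z_q}\hat m/m+1\le4\eta_nt^{z_q}+1\le4e^{-c\omega}A_nn^x+1.
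\]
Now \eqref{cost} gives \eqref{bits} for the maximal cost, and hence for the average cost.

\medskip
\emph{Necessity.} It suffices to treat the average cost. Since $\kb\le\log n/\omega$, we may restrict attention to those $n$ with $K_n\le\log n$. Fix $\epsilon\in(0,1/4)$ and a compact interval $I\subset(x_-,x_*)$. Take $\pi_x$, $d(x)=t^x/M$ and $M'$ from Lemma~\ref{lem:load}, and put $h=\eta_n/M'$. For a symbol $f$ and $y\in I$, define
\[
H(f,y)=\frac1m\sum_k\min\Big\{\frac{4b_k(U,Y^{(k)},f)}{d(y)},1\Big\},\qquad \mu(f,y)=E_0[H(f,y)\mid U].
\]
If $F$ is the symbol actually broadcast, then $H(F,y)=H_{d(y)}$ by \eqref{menu}.

We first show that, for fixed $f$, the load is essentially determined by the seed. Write $H=H(f,y)$ and $\mu=\mu(f,y)$. Independence gives $E_0[H^2\mid U]\le\mu^2+\mu/m$. Each term of $H$ and of $H^2$ involves at most two machines. Hence Lemma~\ref{lem:blind} gives, for all $x,y\in I$,
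\[
E_{\pi_x}[(H-\mu)^2\mid U]\le3n^{-c}\mu^2+2\mu/m+3n^{-5}.
\]
Since $\gamma<p$, we have $hm\ge n^c$, so the right side is at most $Cn^{-c}(\mu+h)^2$. Therefore
\begin{equation}\label{conc}
P_{\pi_x}\big(|H-\mu|>(\mu+h)/4\mid U\big)\le Cn^{-c}.
\end{equation}

The function $\mu(f,\cdot)$ is continuous. Let $y_f$ be the largest $y\in I$ with $\mu(f,y)\ge h/2$, if there is one. It depends only on $U$. Fix $x\in I$. With $P_{\pi_x}$-probability at least $1-\epsilon-o(1)$, the following hold together:
\begin{itemize}
\item $H(F,x)\ge h$, by Lemma~\ref{lem:load}(ii);
\item the average cost is at most $A_nn^x$, by \eqref{bits} and $\pi_x(\Theta_x)\to1$;
\item the deviation in \eqref{conc} occurs for none of the at most $2K_n$ pairs $(f,x)$ and $(f,y_f)$.
\end{itemize}
On this event $\mu(F,x)\ge3h/5$, so $y_F$ exists and $y_F\ge x$. Moreover $H(F,y_F)\ge h/8$. The average cost is therefore at least $h\,d(y_F)/32=cA_nn^{y_F^\flat}$, by \eqref{flat}. Comparing with the budget, we find that $x\in J_F$, where
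\[
J_f=[y_f^\flat-C/\log n,\ y_f]\cap I,
\]
and $J_f$ is empty if $y_f$ does not exist. The constant $C$ does not depend on $x$.

The intervals $J_f$ depend only on $U$, whose law does not depend on the prior. Hence, for every $x\in I$,
\[
\liminf_nP\Big(x\in\bigcup_fJ_f\Big)\ge1-\epsilon.
\]
By \eqref{flat}, $\nu_n(J_f)\le1+C/\omega$. The measures $\nu_n/\kb$ have uniformly bounded densities on $[x_-,x_*]$. Integrating over $I$ and using bounded convergence, we get
\[
K_n(1+C/\omega)\ge(1-\epsilon-o(1))\,\nu_n(I).
\]
Let $\epsilon\downarrow0$ and $I\uparrow(x_-,x_*)$. \qed

\subsection{Proof of Theorem \ref{thm:ind}}
Write $w=w_\iota$. Since $a=\gamma=0$, we have $w\to0$ uniformly on bounded sets. Also $|w'|/w\le1/x_-$ on $[x_-,\infty)$. So $w$ is constant up to a factor $1+o(1)$ on intervals of length $o(1)$. The density $\eta_n(x)/(w(x)\ki)$ is bounded uniformly in $n$ and $x\ge x_-$.

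\medskip
\emph{Sufficiency.} First fix $\delta\in(0,1/4)$. By \eqref{kraft}, $K_n-1\ge(1-\delta/2)\ki$, so the last point is at least $x_*+c\delta$. Uniformly over the possible values of $\hat x$, the interval $[\hat x,\hat x+(1-\delta)w(\hat x)]$ therefore contains at least
\[
\big((1-\delta)^2-o(1)\big)\eta_n(\hat x)m-1\ge\hat m
\]
points. This holds for $n\ge n_0(\delta)$, where $n_0$ does not depend on $x$ or $\theta$. Choose $\delta_n\to0$ so slowly that it remains true and $\delta_n\ge\omega^{-1/2}$. The replies are then well defined.

On $\mathcal E$, by \eqref{level}, every selected point satisfies $z\le x+(1-\delta_n)w(x)+C\log\omega/\log n$. Since $t\le n$ and $t^xn^{w(x)}=\eta_n^{-\iota}A_nn^x$,
\[
t^z\le\omega^Ce^{-\delta_nx\omega}\,\eta_n^{-\iota}A_nn^x.
\]
Its owner is asked for at most $2t^z$ coefficients, and at most $C\eta_nm$ machines are asked for any. As $\omega^Ce^{-x\sqrt\omega}\log\omega\to0$, the bound \eqref{cost} gives \eqref{bits} for both values of $\iota$.

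\medskip
\emph{Necessity.} Fix $\epsilon\in(0,1/4)$, a compact interval $I\subset(x_-,x_*)$, and $x_-<x_0<x_1<\min I$. Take $\pi_x$ and $d(x)$ from Lemma~\ref{lem:load}. Recall that $A_n$ and $1/\eta_n$ are $n^{o(1)}$.

\emph{Step 1: almost every machine reserves a symbol for a short message.} Call machine $k$ \emph{expensive} if $b_k(U,Y^{(k)},f)>n^{x_1}$ for every $f$. Let $X$ be the fraction of expensive machines. Since $0\in\Theta_{x_0}$, condition \eqref{bits} gives $P_0(X\le n^{-c})\to1$ for some $c\in(0,p)$. Under $P_0$ and given $U$, the variable $X$ has some mean $\mu(U)$ and variance at most $\mu(U)/m$. If $\mu(U)\ge2n^{-c}$, Chebyshev's inequality gives $P_0(X\le n^{-c}\mid U)\le2n^c/m\to0$. Hence $P(\mu(U)\ge2n^{-c})\to0$.

By Lemma~\ref{lem:blind}, $E_{\pi_x}[X\mid U]\le2\mu(U)+n^{-5}$. Thus $X/\eta_n\to0$ in $P_{\pi_x}$-probability for every $x\in I$.

\emph{Step 2: every $x$ needs many machines with a suitable message length.} Put $u(x)=A_nn^x(\epsilon\eta_n(x))^{-\iota}$, and define
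\begin{align*}
g_x(b)&=\min\{4b/d(x),1\}\,\mathbf 1\{n^{x_1}<b\le u(x)\},\\
G(x)&=\frac1m\sum_{k\text{ not expensive}}\ \max_fg_x\big(b_k(U,Y^{(k)},f)\big).
\end{align*}
If $\hat B\le A_nn^x$, the fraction of machines with $\hat B_k>u(x)$ is at most $\epsilon\eta_n(x)$. So, with $P_{\pi_x}$-probability tending to one,
\[
H_{d(x)}\le G(x)+\epsilon\eta_n(x)+X+4n^{x_1}/d(x)\le G(x)+2\epsilon\eta_n(x).
\]
The variable in Lemma~\ref{lem:load}(i) is bounded, so that lemma yields $\liminf_nE_{\pi_x}G(x)/\eta_n(x)\ge1-3\epsilon$. The contribution of machine $k$ to $mG(x)$ is a $[0,1]$-valued function of $(U,Y^{(k)})$. By Lemma~\ref{lem:blind},
\begin{equation}\label{demand}
\liminf_nE_0G(x)/\eta_n(x)\ge1-3\epsilon\qquad\text{for every }x\in I.
\end{equation}

\emph{Step 3: one message length suits few values of $x$.} We claim that, uniformly in $b$,
\begin{equation}\label{supply}
\int_I\frac{g_x(b)}{w(x)}\,dx\le1+o(1).
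\end{equation}
This is trivial for $b=0$, so write $b=n^\beta$. Then $g_x(b)\le Cn^{\beta-(1-\gamma_n)x}$, and the points with $(1-\gamma_n)x>\beta$ contribute $O(1/\omega)$ to the integral. Every other point with $g_x(b)>0$ satisfies
\[
(1-\gamma_n)x\le\beta\le x+a_n+\iota\gamma_n+C/\log n.
\]
Any two such points $x<y$ obey $y-x\le w(y)+C/\log n=(1+o(1))w(y)$. Since $g_x\le1$ and $w$ is constant on this set up to a factor $1+o(1)$, the claim follows.

A machine that is not expensive has at most $K_n-1$ symbols with $b_k>n^{x_1}$. Bounding the maximum in $G(x)$ by a sum and applying \eqref{supply}, we obtain
\[
\int_I\frac{G(x)}{w(x)}\,dx\le(1+o(1))(K_n-1)
\]
for all data and all seeds. Take expectations under $P_0$. By \eqref{demand} and bounded convergence,
\[
(1-3\epsilon-o(1))\int_I\frac{\eta_n(x)}{w(x)}\,dx\le(1+o(1))(K_n-1).
\]
Letting $\epsilon\downarrow0$ and $I\uparrow(x_-,x_*)$ proves \eqref{kraft}. \qed

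\subsection{Proofs of Corollaries \ref{cor:kal} and \ref{cor:fixed}}
For Corollary~\ref{cor:kal}, in the Bayesian case let $\hat\theta$ be one draw from $\widetilde\Pi$. Take any $M_n\to\infty$ with $M_n\le\log\log n$. The protocol then satisfies \eqref{bits} and \eqref{weak} with $\iota=1$, $\eta_n=1/M_n$ and $A_n=M_n\log n$. For these values $\kb\sim\Delta\log n/\log\log n$, which gives the lower bound in (a). The upper bound is Theorem~\ref{thm:br} with $\eta_n=1$ and $A_n=\log n$.

Theorem~\ref{thm:ind} gives $K_n\ge c\log n/(M_n\log\log n)$, with $c$ independent of the choice of $M_n$. Since $M_n$ may diverge arbitrarily slowly, (b) follows. For (c), take $A_n=M_n$ to get $K_n\ge c\log n/(M_n\log M_n)$, and argue in the same way.

For Corollary~\ref{cor:fixed}, the relevant quantities in its three parts are
\[
\kb=\frac\Delta a,\qquad \kb=\frac{\log\{(1+x_*)/(1+x_-)\}}{\log\{1/(1-\gamma)\}},\qquad \ki\to c\int_{x_-}^{x_-+\Delta}\frac{dx}{\iota+x}.
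\]
The claims follow from Theorems~\ref{thm:br} and~\ref{thm:ind}. \qed

\section{Technical lemmas}
Let the machines transmit in a fixed order within each round, one bit at a time. A \emph{stopped protocol} ends this process at a time determined by $U$ and the bits sent so far. Its transcript is denoted by $T$.

\begin{lemma}\label{lem:vt}
For every $\epsilon\in(0,1)$ there is $d_0$ with the following property. Let $\mathcal I$ be a finite set of levels with $2^i\ge d\ge d_0$ for all $i\in\mathcal I$. Under $\pi$, let $\theta_i\sim N(0,v_iI)$ independently for $i\in\mathcal I$, and let $\theta_i=0$ otherwise. Then every stopped protocol, with load $H_d$, and every estimator $\tilde\theta(U,T)$ satisfy
\[
E_\pi\|\tilde\theta-\theta\|^2\ge\sum_{i\in\mathcal I}\frac{2^i}{v_i^{-1}+(1+\epsilon)nE_\pi H_d}.
\]
\end{lemma}
\begin{proof}
Fix $i\in\mathcal I$, and put $D=2^i$ and $\zeta_k=E[Z_i^{(k)}\mid\theta,U,T]$. Given $U$, the data producing a given transcript form a product set. The machines are therefore independent given $(\theta,U,T)$, and
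\[
E\langle\zeta_k,\zeta_l\rangle=E\langle Z_i^{(k)},Z_i^{(l)}\rangle=0\qquad(k\ne l).
\]

Now condition on $\theta$, $U$ and the data of all machines except $k$. The transcript partitions the sample space of machine $k$ into cells, and $\zeta_k$ is the mean of $Z=Z_i^{(k)}$ over the cell. The cells are labelled by the concatenated bits of machine $k$, and these labels form a prefix-free set. If the empty label occurs, then $\zeta_k=0$. Otherwise every label has length $b\ge1$. On a cell of probability $q$, Jensen's inequality gives
\[
e^{\|\zeta_k\|^2}\le E[e^{\langle\zeta_k,Z\rangle}\mid\text{cell}]\le e^{\|\zeta_k\|^2/2}/q.
\]
Hence $\|\zeta_k\|^2\le2\log(1/q)\le2b+2^{-b}/q$, and $E[2^{-b}/q]\le1$ by Kraft's inequality. We use this when $b\le D/4$. For the other cells,
\[
E[\|\zeta_k\|^2\mathbf 1_{b>D/4}]\le E[\|Z\|^2\mathbf 1_{b>D/4}]\le(1+\epsilon/2)D\,P(b>D/4)+1
\]
if $d_0$ is large, because $E(\chi_D^2-(1+\epsilon/2)D)_+\to0$. Taking also $d_0\ge4/\epsilon$, we get
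\[
E\|\zeta_k\|^2\le E\big[(2b+2)\mathbf 1_{b\le D/4}+((1+\epsilon/2)D+2)\mathbf 1_{b>D/4}\big]\le(1+\epsilon)E\min\{4b,D\}.
\]
Removing the conditioning and using $D\ge d$, we obtain $\sigma^{-2}\sum_kE_\pi\|\zeta_k\|^2\le(1+\epsilon)nD\,E_\pi H_d$.

We may assume that the risk is finite. The vector $W=\sigma^{-1}\sum_kZ_i^{(k)}-\theta_i/v_i$ is jointly Gaussian with the data and uncorrelated with them. It is thus independent of $\tilde\theta$, so $E_\pi\langle\tilde\theta_i-\theta_i,W\rangle=D$. Replace $W$ by its conditional mean given $(\theta,U,T)$ and apply the Cauchy--Schwarz inequality. Since $E[\zeta_k\mid\theta]=0$,
\[
D^2\le E_\pi\|\tilde\theta_i-\theta_i\|^2\Big(D/v_i+\sigma^{-2}\sum_kE_\pi\|\zeta_k\|^2\Big).
\]
Rearranging and summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:load}
Assume \eqref{standing} and let $\epsilon\in(0,1/4)$. There are $M,M'\ge2$, depending only on $\epsilon,L,x_-,x_+$, with the following property. Let $d(x)=t_x^x/M$, and let $\pi_x$ be the prior of Lemma~\ref{lem:vt} with
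\[
\mathcal I=\{i:\ t_x^x/M\le2^i\le Mt_x^x\},\qquad v_i=(1-1/M)L2^{-i/x}.
\]
Then $\pi_x(\Theta_x)\to1$, and protocols satisfying \eqref{weak} at $x$ obey
\begin{enumerate}
\item[(i)] $\liminf_nE_{\pi_x}\min\{H_{d(x)}/\eta_n(x),M'\}\ge1-\epsilon$;
\item[(ii)] $\liminf_nP_{\pi_x}\big(H_{d(x)}\ge\eta_n(x)/M'\big)\ge1-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $R=R_x(t_x)$, $V=\sum_{\mathcal I}2^iv_i$ and $\bar H=H_{d(x)}/\eta_n(x)$. Expectations and probabilities refer to $P_{\pi_x}$. By the law of large numbers, $\pi_x(\Theta_x)\to1$ and $\|\theta\|^2/V\to1$ in mean square. Also
\[
cM^{2s_{\min}}R\le V\le C_MR,\qquad t_xv_i\le C_M,
\]
where only $C_M$ depends on $M$.

Let $\check\theta$ be the projection of $\hat\theta$ on the convex set of elements of $\Theta_x$ that vanish outside $\mathcal I$. This set contains $0$ and has squared diameter at most $8V$. For $\theta$ in it, $\|\check\theta-\theta\|^2\le\min\{\|\hat\theta-\theta\|^2,8V\}$. The other $\theta$ contribute $o(V)$ to the Bayes risk. So \eqref{weak} gives $E\|\check\theta-\theta\|^2\le(1+o(1))R$.

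For a constant $h>0$, stop the protocol as soon as the running value of $\bar H$ reaches $h$. Output $0$ if this happens, and $\check\theta$ otherwise. The last bit increases $\bar H$ by at most $4/(m\,d(x)\eta_n(x))=o(1)$. Lemma~\ref{lem:vt}, with $1/M$ in place of $\epsilon$, yields
\begin{equation}\label{stop}
\sum_{i\in\mathcal I}\frac{2^i}{v_i^{-1}+(1+1/M)\,t_x\,(E\min\{\bar H,h\}+o(1))}\le(1+o(1))R+V\,P(\bar H\ge h).
\end{equation}

For (i), take $h=M'$ and suppose that $E\min\{\bar H,M'\}<1-\epsilon$ along a subsequence. For large $M$, the geometric decay of the terms of $R_x$ and \eqref{Rreg} show that the left side of \eqref{stop} is at least
\[
(1-1/M)\big\{R_x((1-\epsilon/2)t_x)-CM^{-c}R\big\}\ge(1+c_0\epsilon/4)R.
\]
By Markov's inequality, the right side is at most $(1+o(1)+C_M/M')R$. This is a contradiction once $M'$ is large.

For (ii), take $h=1/M'$. Choose $M$ so large that $R\le\epsilon V/4$. Then choose $M'$ so large that the left side of \eqref{stop} is at least $(1-\epsilon/2)V$. The claim follows.
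\end{proof}

The last two lemmas use the following inequality of \citet[Lemma 1]{LM}. For independent standard Gaussian $\xi_j$, weights $\alpha_j\ge0$ and $z>0$,
\begin{equation}\label{lm}
P\Big(\Big|\sum_j\alpha_j(\xi_j^2-1)\Big|>2\|\alpha\|_2\sqrt z+2\|\alpha\|_\infty z\Big)\le2e^{-z}.
\end{equation}

\begin{lemma}\label{lem:blind}
Assume \eqref{standing}. Let $I\subset(x_-,x_*)$ be compact, and let $\pi_x$ be as in Lemma~\ref{lem:load}. There is $c>0$ such that, for all large $n$, all $x\in I$ and every $[0,1]$-valued function $\Psi$ of the data of two machines,
\[
|E_{\pi_x}\Psi-E_0\Psi|\le n^{-c}E_0\Psi+n^{-5}.
\]
As $U$ is independent of the data, this also applies conditionally on $U$.
\end{lemma}
\begin{proof}
Under both measures, the difference of the two observations is independent of their sum, and its law is the same. The coordinates $X_j$ of the sum, divided by $\sqrt2\sigma$, are independent centred Gaussians. They have variance $1$ under $P_0$ and $1+\rho_j$ under $P_{\pi_x}$. At most $Ct^x$ of the $\rho_j$ are nonzero, and these equal $2v_i/\sigma^2\le C/(\eta_nm)$. Since $\max I<2(p-\gamma)/(1-\gamma)$,
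\[
\|\rho\|_2^2\le n^{(1-\gamma)x-2(p-\gamma)+o(1)}\le n^{-4c}
\]
for some $c>0$, uniformly on $I$. The log likelihood ratio is
\[
\frac12\sum_j\Big\{\frac{\rho_j}{1+\rho_j}X_j^2-\log(1+\rho_j)\Big\}.
\]
Under either measure it has the form $\sum_j\alpha_j(\xi_j^2-1)+O(\|\rho\|_2^2)$ with $0\le\alpha_j\le\rho_j$. Apply \eqref{lm} with $z=6\log n$. The event that the likelihood ratio differs from $1$ by more than $n^{-c}$ has probability at most $2n^{-6}$ under both measures. Splitting the expectations on this event proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pilot}
Assume \eqref{standing}. Let $\mathcal E$ be the event that
\[
\big|S-\|\theta_i\|^2\big|\le(\|\theta_i\|^2+\lambda2^i)/2
\]
holds for $S=S_i$ at all $i\in(j_-,j_*]$, and for $S=S_i^{(k)}$ at all $i\in(j_*,j_+]$ and all $k$. Then $P_\theta(\mathcal E^c)=O(n^{-3})$ uniformly over $\Theta_{x_+}$.
\end{lemma}
\begin{proof}
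Let $X\sim N(\mu,vI_D)$ with $D\ge\log n$. By \eqref{lm} and a Gaussian tail bound for the cross term, with probability $1-O(n^{-6})$,
\begin{equation}\label{chi}
\big|\|X\|^2-Dv-\|\mu\|^2\big|\le\|\mu\|^2/4+Cv\sqrt{D\log n}.
\end{equation}
We compare the last term with $\lambda2^i$ in three cases, using $\omega^2\log^{-5/2}n\to0$.

For $S_i^{(k)}$ with $j_*<i\le j_+$, the ratio is $C\omega^2\eta_nm(2^{-i}\log n)^{1/2}\le C\omega^2\log^{-5/2}n$.

For the average of the $S_i^{(k)}$, apply \eqref{chi} to the $m$ stacked vectors and divide by $m$. The ratio is $C\omega^2\eta_n(m2^{-i}\log n)^{1/2}$. It obeys the same bound, because $2^i\ge t^{x_-}\log^6n\ge\eta_n^2m\log^6n$ when $m\le n^{x_-}$.

For the projected statistic, the average $\bar y_i'$ has law $N(\theta_i,(\omega/n)I)$. The quotient $\|\Gamma_i\bar y_i'\|^2/\|\bar y_i'\|^2$ has law $\chi_r^2/r$, so it is $1+O(\log^{-5/2}n)$ with probability $1-O(n^{-6})$. Together with \eqref{chi} and $2^i\ge\log^6n$, this bounds the error by
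\[
\|\theta_i\|^2/3+C(2^i\omega/n)\log^{-5/2}n=\|\theta_i\|^2/3+o(\lambda2^i).
\]

There are $O(n\log n)$ statistics, so a union bound applies. By Gaussian tail bounds, no transmitted number is clipped, except with probability $O(n^{-3})$. Rounding then changes each $S_i$ by $o(\lambda)$.
\end{proof}

\end{document}
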